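\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{hypo}{Hypothesis}

\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\lmmt}{\overline{\lambda}\mu\tmu}
\newcommand{\R}{\mathcal{R}}
\newcommand{\lmmtR}{\lmmt_{\R}}
\newcommand{\toR}{\rightarrow_{\lmmtR}}
\newcommand{\red}{\rightsquigarrow}
\newcommand{\imply}{\Rightarrow}
\newcommand{\fail}{\mathfrak{f}}
\newcommand{\cut}[2]{\langle #1 \,|\, #2 \rangle}
\newcommand{\nf}[1]{{#1}{\downarrow}}
\newcommand{\fox}{\mathsf{x}}
\newcommand{\foy}{\mathsf{y}}
\newcommand{\foz}{\mathsf{z}}
\newcommand{\fot}{\mathsf{t}}

\title{A Short Normalisation Proof for Superdeduction in $\lmmt$\\
over Theories with Stable Normal Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

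\begin{document}
\maketitle

\begin{abstract}
Houtmann extended the $\lmmt$-calculus with proofterms for superdeduction. He
derived strong normalisation of the extension from that of $\lmmt$, for which
the published proofs use a fixed-point construction of reducibility candidates
or an analysis of alternating substitutions. We give a direct proof that relies
on no earlier normalisation theorem. Its core is one elementary observation on
substitutions, applied twice to a minimal counterexample. We assume what
Houtmann's proof uses: the theory is confluent and weakly normalising, and its
normal forms are stable under substitution. Stability holds whenever the
arguments of each left-hand side are distinct variables. An example shows that
merely forbidding function symbols in left-hand sides, as the original
statement does, is not enough.
\end{abstract}

\section{Introduction}

\paragraph{Superdeduction,} due to Brauner, Houtmann and Kirchner \cite{BHK},
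turns the definitions of a first-order theory into inferences of the classical
sequent calculus. A theory is a set $\R$ of \emph{proposition rewrite rules}
$r : P \rightarrow \varphi$, with $P$ atomic. Decomposing $\vdash\varphi$ down
to atomic sequents gives the premises of an inference that introduces $P$ on
the right, and decomposing $\varphi\vdash$ does the same on the left. Houtmann
\cite{Houtmann} gave these inferences a proofterm calculus $\lmmtR$, built on
the $\lmmt$-calculus of Curien and Herbelin \cite{CH}. His main theorem
\cite[Theorem~2]{Houtmann} is the strong normalisation of well-typed
proofterms. We prove it under the following assumption.

\begin{hypo}[Stable normal forms]\label{hypo}
Rewriting by $\R$ is confluent and weakly normalising, and every substitution
instance of a normal formula is normal.
\end{hypo}

In place of the last clause, \cite{Houtmann} asks that left-hand sides contain
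no function symbol, and uses this only to assert that normalisation commutes
with substitution, which is equivalent to our clause. The assertion is right
when the arguments of each left-hand side are distinct variables, for then the
predicate symbol alone decides whether an atom is a redex. If a variable may be
repeated, the assertion can fail, and so can the theorem: we give a
counterexample at the end of Section~\ref{sec:sn}. The original wording
therefore needs a correction, and Hypothesis~\ref{hypo} retains every theory
for which the assertion is true.

The proof in \cite{Houtmann} translates $\lmmtR$ into $\lmmt$ and then invokes
Polonovski's normalisation theorem \cite{Polonovski}, where the difficulty
lies. That theorem rests on the symmetric reducibility candidates of Barbanera
and Berardi \cite{BB}, which are defined by a fixed point; see \cite{DJA} for a
general account. The work closest to ours is the arithmetical proof for $\lmmt$
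by David and Nour \cite{DN}, adapted to the symmetric $\lambda$-calculus by
Batty\'anyi and Nour \cite{BN}. Both papers observe that when a substitution
destroys strong normalisation, a cut against a substituted variable is
responsible (\cite[Section~3.2]{DN}, \cite[Lemma~2.7]{BN}). Both find this
insufficient. They strengthen it using two mutually defined families of
alternating substitutions, and conclude by a lexicographic induction with five
components.

Our point is that the easy observation, stated for simultaneous substitutions,
suffices if it is used \emph{twice}. The first use crosses the responsible cut,
and the second crosses back to a smaller counterexample. Superdeduction and
quantifier inferences add no case to this argument, because we treat them as
$\mu$-abstractions. From \cite{DN} we take the order $\prec$,
Lemma~\ref{lem:root}(b), substitutions of a single sort and type, and the
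induction on the type. From \cite{Houtmann} we take the ideas of normalising
formul\ae{} and of expanding an inference into its interpretation. We first
recall the calculus.

\paragraph{The $\lmmtR$-calculus} extends the basic calculus of
Figure~\ref{fig:lmmt}. As in \cite{Houtmann}, formul\ae{} are built from atoms
with $\bot$, $\imply$ and $\forall$, the other connectives are encoded, and
sans-serif letters denote first-order variables and terms.

\begin{figure}[t]
\[
c ::= \cut{\pi}{e} \qquad
\pi ::= x \mid \lambda x.\pi \mid \mu\alpha.c \mid \lambda\fox.\pi \qquad
e ::= \alpha \mid \pi\cdot e \mid \tmu x.c \mid \fot\cdot e \mid \fail
\]
\[
\begin{array}{l@{\;\rightarrow\;}l@{\qquad\quad}l@{\;\rightarrow\;}l}
\cut{\lambda x.\pi}{\pi'\cdot e} & \cut{\pi[\pi'/x]}{e} &
\cut{\mu\alpha.c}{e} & c[e/\alpha] \\
\cut{\lambda\fox.\pi}{\fot\cdot e} & \cut{\pi[\fot/\fox]}{e} &
\cut{\pi}{\tmu x.c} & c[\pi/x]
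\end{array}
\]
\begin{gather*}
\frac{}{\Gamma,x:A\vdash x:A\mid\Delta} \qquad
\frac{}{\Gamma\mid\alpha:A\vdash\alpha:A,\Delta} \qquad
\frac{}{\Gamma\mid\fail:\bot\vdash\Delta}
\\[2mm]
\frac{\Gamma\vdash\pi:A\mid\Delta \quad \Gamma\mid e:A\vdash\Delta}
     {\cut{\pi}{e}\rhd\Gamma\vdash\Delta} \qquad
\frac{c\rhd\Gamma\vdash\alpha:A,\Delta}{\Gamma\vdash\mu\alpha.c:A\mid\Delta}
\qquad
\frac{c\rhd\Gamma,x:A\vdash\Delta}{\Gamma\mid\tmu x.c:A\vdash\Delta}
\\[2mm]
\frac{\Gamma,x:A\vdash\pi:B\mid\Delta}
     {\Gamma\vdash\lambda x.\pi:A\imply B\mid\Delta} \qquad
\frac{\Gamma\vdash\pi:A\mid\Delta \quad \Gamma\mid e:B\vdash\Delta}
     {\Gamma\mid\pi\cdot e:A\imply B\vdash\Delta}
\\[2mm]
\frac{\Gamma\vdash\pi:A\mid\Delta}
     {\Gamma\vdash\lambda\fox.\pi:\forall\fox.A\mid\Delta}
\;\fox\notin\mathcal{FV}(\Gamma,\Delta) \qquad
\frac{\Gamma\mid e:A[\fot/\fox]\vdash\Delta}
     {\Gamma\mid\fot\cdot e:\forall\fox.A\vdash\Delta}
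\end{gather*}
\caption{The basic calculus: commands, terms and environments; reduction;
typing}\label{fig:lmmt}
\end{figure}

A right inference for $r:P\rightarrow\varphi$ gives the typing rule
\[
\frac{(c_i\rhd\Gamma,\bar x_i:\Gamma_i\vdash\bar\alpha_i:\Delta_i,\Delta)_i}
     {\Gamma\vdash r(L,(\mu_i(\bar x_i,\bar\alpha_i).c_i)_i):P\mid\Delta}~,
\]
subject to the eigenvariable conditions of the decomposition. The \emph{trace}
$L$ lists its eigenvariables $\fox?$ and its witnesses $\fot!$. A left
inference similarly types an environment
$r(L,(\tmu_i(\bar x_i,\bar\alpha_i).c_i)_i)$. We call both constructs
\emph{superterms}, and regard each as labelled by its typing rule.

Each such rule comes with a fixed \emph{interpretation} $I$ which, like the
rule, is schematic in the first-order terms. It is a term (on the right) or an
environment (on the left) of the basic calculus, with holes $X_i$ for commands.
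It has type $\varphi$ in the empty context, given
$X_i\rhd\bar x_i:\Gamma_i\vdash\bar\alpha_i:\Delta_i$. In \cite{Houtmann} it is
also cut-free and has trace $L$, which our proof does not need. The
\emph{expansion} of a superterm $s$ is $\hat s=I[(c_i/X_i)_i]$, where the
binders of $I$ capture only the variables that $s$ binds. For example, with the
rule $A\subseteq B\rightarrow\forall\fox.(\fox\in A\imply\fox\in B)$ and
$I=\lambda\fox.\lambda x.\mu\alpha.X$, the superterm
$r(\fox?,\mu(x,\alpha).c)$ expands to $\lambda\fox.\lambda x.\mu\alpha.c$.

A \emph{supercut} is a cut $\cut{s}{s'}$ between two superterms for the same
$r$, with interpretations $I$ and $I'$. To reduce it, take any normal form of
$\cut{I}{I'}$, suspending the substitutions that reach a hole; then fill the
holes and carry out those substitutions. The same computation can be made with
the holes filled from the start, so
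\begin{equation}\label{eq:super}
\text{the result is reachable from $\cut{\hat s}{\hat s'}$ by zero or more
steps of Figure~\ref{fig:lmmt}.}
\end{equation}
The relation $\toR$ consists of supercut steps and the steps of
Figure~\ref{fig:lmmt}, in any context.

\paragraph{Notations.} An \emph{expression} $M,N$ is a command, a term or an
environment. Terms and environments are the two \emph{sorts}. The letters
$u,v,w$ range over both sorts, and $a,b$ over their variables. We write
$\mu b.c$ for either of $\mu\alpha.c$ and $\tmu x.c$, so that its sort is
opposite to that of $b$. For $u$ and $v$ of opposite sorts, $\cut{u}{v}$ is
their cut, whichever of the two is the term. Bound variables are renamed to
avoid capture.

\section{Normalising $\lmmtR$}\label{sec:sn}

We begin by discarding first-order information. \emph{Simple types} are given
by $S,T::=o\mid S\imply T$. The next lemma is the only place where
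Hypothesis~\ref{hypo} is used.

\begin{lemm}\label{lem:types}
Under Hypothesis~\ref{hypo}, there is a map $A\mapsto|A|$ from formul\ae{} to
simple types such that, for all first-order substitutions $\theta$ and all
rules $P\rightarrow\varphi$ of $\R$,
\[
|\bot|=o,\quad |A\imply B|=|A|\imply|B|,\quad |\forall\fox.A|=|A|,\quad
|P|=|\varphi|,\quad |A\theta|=|A|.
\]
\end{lemm}

\begin{proof}
Obtain $|A|$ from the unique normal form $\nf A$ by deleting the quantifiers
and replacing the atoms and $\bot$ by $o$. The first three equations hold
because only atoms are rewritten, and the fourth because $\nf P=\nf\varphi$.
For the last, $A\theta$ rewrites to $(\nf A)\theta$, which is normal.
\end{proof}

Until the end of the proof of Theorem~\ref{theo:sn}, we identify expressions
that differ only in their first-order terms and variables. A \emph{macro} $s$
is a superterm, a term $\lambda\fox.\pi$ or an environment $\fot\cdot e$. In
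the last two cases we let $\hat s$ be $\pi$ and $e$ respectively.
Interpretations have no free proof variable, so
$\widehat{s\sigma}=\hat s\sigma$ for every substitution $\sigma$ of proof
variables. Let $\red$ be generated, in any context, by
\[
\begin{array}{l@{\qquad}r@{\;\red\;}l@{\qquad}l}
(\beta) & \cut{\lambda x.\pi}{\pi'\cdot e} & \cut{\pi[\pi'/x]}{e} & \\
(\mu) & \cut{\mu b.c}{v} & c[v/b] & \text{(for both sorts)} \\
(m) & s & \mu b.\cut{\hat s}{b} & \text{($s$ a macro, $b$ fresh).}
\end{array}
\]
This relation is stable under substitution. For macros $s$ and $s'$, applying
$(m)$ and $(\mu)$ on each side gives
$\cut{s}{s'}\red^4\cut{\hat s}{\hat s'}$. This covers the quantifier step of
Figure~\ref{fig:lmmt} and then, by \eqref{eq:super}, the supercut steps. Hence
\begin{equation}\label{eq:incl}
M\toR N \quad\text{implies}\quad M\red^+N.
\end{equation}

\begin{defi}[Simply typed expressions]\label{def:st}
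Let each proof variable carry a simple type. The simply typed expressions are
generated as follows.
\begin{itemize}\itemsep0pt
\item A variable has the type it carries, and $\fail$ has type $o$.
\item If $x:S$ and $\pi:T$, then $\lambda x.\pi:S\imply T$.
      If $\pi:S$ and $e:T$, then $\pi\cdot e:S\imply T$.
\item If $\pi$ and $e$ have the same type, then $\cut{\pi}{e}$ is simply typed.
\item If $c$ is simply typed, then $\mu b.c$ has the type of $b$.
\item If the immediate subexpressions of a macro $s$ are simply typed and
      $\hat s:T$, then $s:T$.
\end{itemize}
\end{defi}

Given the map of Lemma~\ref{lem:types}, every well-typed expression of
$\lmmtR$ is simply typed: let a variable declared with $A$ carry $|A|$, in the
interpretations too, and follow the typing derivation. The rules of
Figure~\ref{fig:lmmt} become clauses of Definition~\ref{def:st}, the quantifier
rules because $|\forall\fox.A|=|A|=|A[\fot/\fox]|$. For a superterm $s$, the
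derivation of its interpretation uses only those rules, and the commands
filling its holes are simply typed by induction. So $\hat s$, and with it $s$,
has type $|\varphi|=|P|$.

Simple typing survives the replacement of a command by a simply typed command,
and of a term or environment by one of the same type. It is therefore preserved
by type-respecting substitutions, and by $\red$, where the $b$ of rule $(m)$
carries the type of $s$. In Lemmas \ref{lem:root} and~\ref{lem:cut}, all
expressions are simply typed and all substitutions respect types.

We write SN for ``strongly normalising for $\red$''. Let $N\prec M$ be the
transitive closure of the relation ``$M\red N$, or $N$ is an immediate
subexpression of $M$''. A step in a subexpression is a step of the whole, and
passing to a subexpression decreases size. So everything below an SN expression
is SN, and $\prec$ is well-founded on SN expressions.

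\begin{defi}[Bodies and contracta]
We call $u$ \emph{active}, with \emph{body} $c$ and bound variable $b$, if
$u=\mu b.c$, or if $u$ is a macro and $c=\cut{\hat u}{b}$ with $b$ fresh. We
then say that $u$ has body $b.c$. The \emph{contracta} of a cut $\cut{u}{v}$
are $c[v/b]$ if $u$ has body $b.c$, the symmetric command if $v$ is active, and
the right-hand side of $(\beta)$ if the cut is a $\beta$-redex.
\end{defi}

A body is $\prec$-below its active expression, and a contractum is
$\prec$-below its cut. The following facts are read off the rules.
\begin{itemize}\itemsep0pt
\item[(F1)] If $u$ has body $b.c$ and $u\red^*u'$, then $u'$ has a body $b.c'$
with $c\red^*c'$. A term or environment that is not active keeps its outermost
constructor under reduction.
\item[(F2)] If $u$ is not a variable and $u\sigma$ is active, then $u$ has a
body $b.c$, with $b$ fresh for $\sigma$, and $u\sigma$ has body $b.c\sigma$.
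\end{itemize}
Fact (F1) is the reason why rule $(m)$ does not simply rewrite $s$ to $\hat s$.

\begin{lemm}\label{lem:root}
\emph{(a)} A term or environment is SN if its immediate subexpressions are SN
and so is its body, when it has one.
\emph{(b)} If $u$, $v$ and all contracta of $\cut{u}{v}$ are SN, then
$\cut{u}{v}$ is SN.
\end{lemm}

\begin{proof}
In both cases an infinite reduction must take a step at the root; consider the
first one. In (a) it is an $(m)$-step, and by (F1) the reduction continues
inside a reduct of the body, which is SN. In (b) it is a step
$\cut{u'}{v'}\red d'$ with $u\red^*u'$ and $v\red^*v'$. By (F1), $\cut{u}{v}$
has a corresponding contractum $d$ with $d\red^*d'$, so $d'$ is SN.
\end{proof}

\begin{lemm}[Cut]\label{lem:cut}
If $u$ and $v$ are SN, of opposite sorts and of the same simple type $T$, then
$\cut{u}{v}$ is SN.
\end{lemm}

\begin{proof}
We use induction on $T$. The induction hypothesis serves only to show that
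\begin{equation}\label{eq:beta}
\text{if $\lambda x.\pi$ and $\pi'\cdot e$ are SN and of type $T$, then
$\cut{\pi[\pi'/x]}{e}$ is SN.}
\end{equation}
Indeed this command is a reduct of $\cut{\pi'}{\tmu x.\cut{\pi}{e}}$, which is
SN by two uses of the hypothesis.

Call a pair $(M,\sigma)$ \emph{bad} if $M$ is SN, $\sigma$ simultaneously
substitutes SN values for finitely many variables of type $T$, \emph{all of the
same sort}, and $M\sigma$ is not SN. If the lemma fails for $\cut{u}{v}$, then
Lemma~\ref{lem:root}(b) and \eqref{eq:beta} give, up to symmetry, a body $b.c$
of $u$ such that $(c,[v/b])$ is bad. So it is enough to show that no pair is
bad.

\medskip\noindent\textbf{Claim.} \emph{If $(M,\sigma)$ is bad, there are
$v\prec M$, of the sort on which $\sigma$ does not act, and a body $b.c$ of
some value of $\sigma$, such that $(c,[v\sigma/b])$ is bad.}

\medskip
Choose a $\prec$-minimal $N\preceq M$ such that $N\sigma$ is not SN. It is not
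a variable, since the values of $\sigma$ are SN. It is no other term or
environment, by minimality, (F2) and Lemma~\ref{lem:root}(a). So $N$ is a cut,
say $\cut{u}{v}$, and $u\sigma$ and $v\sigma$ are SN. By
Lemma~\ref{lem:root}(b), some contractum $d$ of $N\sigma$ is not SN. By
minimality, $d$ is not the $\sigma$-instance of a contractum of $N$.

If $d$ came from $(\beta)$, one of $u,v$ would therefore be a variable in the
domain of $\sigma$. Both would have type $T$, contradicting \eqref{eq:beta}.
So, up to exchanging $u$ and $v$, we have $d=c[v\sigma/b]$, where $u\sigma$ has
body $b.c$. If $u$ were not a variable, (F2) would give it a body $b.c_0$ with
$d=(c_0[v/b])\sigma$, which we have excluded. Hence $u$ is a variable, and it
is in the domain of $\sigma$ because $u\sigma$ is active. So $v$ has type $T$
and the other sort. Finally $c\prec u\sigma$ is SN, so $(c,[v\sigma/b])$ is
bad. This proves the Claim.

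\medskip
Now suppose that $(M,\sigma)$ is bad, with $M$ $\prec$-minimal among the first
components of all bad pairs. The Claim gives $v\prec M$ and a bad pair
$(c,[v\sigma/b])$. Apply the Claim again, to this pair, whose only value is
$v\sigma$. We find that $v\sigma$ has a body $a.c'$, and that $c'[w/a]$ is not
SN for some SN $w$ of type $T$.

As $\sigma$ does not act on the sort of $v$ and $v\sigma$ is active, $v$ is not
a variable. By (F2), $v$ has a body $a.c_0$, with $a$ fresh for $\sigma$ and
$c'=c_0\sigma$. The sort of $a$ is opposite to that of $v$, so it is the sort
on which $\sigma$ acts. Extend $\sigma$ to $\sigma'$ by $a\mapsto w$. Then
$c_0\sigma'=c'[w/a]$ is not SN, while $c_0\prec v\prec M$ is SN. So
$(c_0,\sigma')$ is bad, contradicting the choice of $M$.
\end{proof}

\begin{theo}[Strong Normalisation]\label{theo:sn}
Let $\R$ satisfy Hypothesis~\ref{hypo}. Then no well-typed command, term or
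environment of $\lmmtR$ has an infinite $\toR$-reduction.
\end{theo}

\begin{proof}
Such an expression is simply typed, so by \eqref{eq:incl} it suffices to show
that simply typed expressions are SN. We use induction on
Definition~\ref{def:st}. Cuts are handled by Lemma~\ref{lem:cut}, and all other
cases by Lemma~\ref{lem:root}(a). For a macro $s$, the body $\cut{\hat s}{b}$
is SN by the induction hypothesis for $\hat s$ and Lemma~\ref{lem:cut}.
\end{proof}

We close this section with the example announced in the introduction, which
plays no part in the proof above. It adapts the terminating variant of
Russell's paradox given by Dowek and Werner \cite{DW}, with a repeated variable
in place of their constant. Let $Q$ be a nullary predicate, and let $\R$
consist of the rule
\[
r~:~\fox\in\fox~\rightarrow~\forall\foy.\bigl(
(\forall\foz.(\foy\in\foz\imply\fox\in\foz))\imply(\foy\in\fox\imply Q)\bigr).
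\]
It contains no function symbol. No instance of its right-hand side contains a
redex, and distinct redexes are disjoint, so rewriting is terminating and
confluent. Thus $\R$ meets the hypothesis of \cite{Houtmann} as literally
worded. Its normal forms are not stable, since $\foy\in\fox$ is normal and
$\fox\in\fox$ is not.

Take $\fox$ as the witness on both sides. The premises of the right and left
inferences are
\begin{gather*}
X_1\rhd k:\foy\in\fox\vdash\beta:\foy\in\fox,\gamma:Q, \qquad
X_2\rhd k:\foy\in\fox,p:\fox\in\fox\vdash\gamma:Q, \\
Y_1\rhd l:\fox\in\foz\vdash\delta:\fox\in\foz, \qquad
Y_2\rhd{}\vdash\alpha:\fox\in\fox, \qquad
Y_3\rhd q:Q\vdash{},
\end{gather*}
and the two decompositions give the interpretations
\begin{align*}
I &= \lambda\foy.\lambda h.\lambda k.\mu\gamma.
     \cut{h}{\fox\cdot(\mu\beta.X_1)\cdot\tmu p.X_2}, \\
I' &= \fox\cdot H\cdot(\mu\alpha.Y_2)\cdot\tmu q.Y_3,
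     \qquad\text{where } H=\lambda\foz.\lambda l.\mu\delta.Y_1 .
\end{align*}
Write suspended substitutions in braces, and put
$\theta=\{\fox/\foy\}\{H/h\}\{\mu\alpha.Y_2/k\}\{\tmu q.Y_3/\gamma\}$. In seven
steps, $\cut{I}{I'}$ reaches the normal form
\[
X_2\theta\bigl\{\mu\delta.Y_1\{\fox/\foz\}\{\mu\beta.X_1\theta/l\}\,/\,p\bigr\}.
\]
With a free environment variable $\varepsilon:Q$, and for $\pi$ of type
$\fox\in\fox$, define $\eta\pi=\mu\alpha.\cut{\pi}{\alpha}$ and
\begin{align*}
E(\pi) &= r\bigl(\fox!\,\foz?,\;\tmu_1(l,\delta).\cut{l}{\delta},\;
  \tmu_2(\alpha).\cut{\pi}{\alpha},\;\tmu_3(q).\cut{q}{\varepsilon}\bigr), \\
\omega &= r\bigl(\foy?\,\fox!,\;\mu_1(k,\beta,\gamma).\cut{k}{\beta},\;
  \mu_2(k,p,\gamma).\cut{p}{E(p)}\bigr).
\end{align*}
All three have type $\fox\in\fox$. Filling the holes of the normal form above
gives the supercut step
$\cut{\omega}{E(\pi)}\toR\cut{\eta^3\pi}{E(\eta^3\pi)}$. Hence, for every $n$,
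\[
\cut{\omega}{E(\eta^n\omega)}
\;\toR\; \cut{\eta^{n+3}\omega}{E(\eta^{n+3}\omega)}
\;\toR^{+}\; \cut{\omega}{E(\eta^{n+3}\omega)},
\]
and the well-typed command $\cut{\omega}{E(\omega)}$ has an infinite reduction.

\section{Conclusion}

For theories with stable normal forms, strong normalisation of $\lmmtR$ comes
down to Lemma~\ref{lem:cut}. Its proof needs no record of where the values of a
substitution came from. Only $M$ is minimised, so the second use of the Claim
may add an arbitrary SN value $w$ to $\sigma$. This is what removes the
alternating substitutions of \cite{DN,BN}.

The theory enters only through the equations of Lemma~\ref{lem:types}, so
Theorem~\ref{theo:sn} holds for every $\R$ that admits such a map. An example
outside Hypothesis~\ref{hypo} is the rule
$P(\fox)\rightarrow\forall\foy.P(f(\fox,\foy))$, which is not weakly
normalising, but for which every atom can be given the type $o$.

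\begin{thebibliography}{9}

\bibitem{BB} F.~Barbanera and S.~Berardi (1996): \emph{A symmetric lambda
calculus for classical program extraction}. Information and Computation 125(2),
pp.~103--117.

\bibitem{BN} P.~Batty\'anyi and K.~Nour (2017): \emph{Strong normalization of
$\lambda^{Sym}_{Prop}$- and $\lmmt^*$-calculi}. Logical Methods in Computer
Science 13(3:34), pp.~1--22. arXiv:1706.07246.

\bibitem{BHK} P.~Brauner, C.~Houtmann and C.~Kirchner (2007): \emph{Principles
of superdeduction}. In: LICS 2007, pp.~41--50.

\bibitem{CH} P.-L.~Curien and H.~Herbelin (2000): \emph{The duality of
computation}. In: ICFP 2000, pp.~233--243.

\bibitem{DN} R.~David and K.~Nour (2007): \emph{Arithmetical proofs of strong
normalization results for symmetric $\lambda$-calculi}. Fundamenta Informaticae
77(4). arXiv:0905.0762.

\bibitem{DW} G.~Dowek and B.~Werner (2003): \emph{Proof normalization modulo}.
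Journal of Symbolic Logic 68(4), pp.~1289--1316.

\bibitem{DJA} P.~Downen, P.~Johnson-Freyd and Z.~M.~Ariola (2020):
\emph{Abstracting models of strong normalization for classical calculi}.
Journal of Logical and Algebraic Methods in Programming 111.

\bibitem{Houtmann} C.~Houtmann (2011): \emph{Superdeduction in $\lmmt$}. In:
Classical Logic and Computation (CL\&C 2010), EPTCS. arXiv:1101.5443.

\bibitem{Polonovski} E.~Polonovski (2004): \emph{Strong normalization of
$\lmmt$-calculus with explicit substitutions}. In: FoSSaCS 2004, LNCS 2987,
pp.~423--437.

\end{thebibliography}
\end{document}
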